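# How Many Tangent Planes Does a Quadratic Constraint Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a convex quadratic constraint by tangent planes turns a quadratically constrained program into a quadratic program. We ask how many planes are needed for a given objective matrix, constraint matrix and tolerance. The answer is an explicit formula in the generalized eigenvalues of the two matrices. It is correct up to a factor polynomial in the dimension $n$, for every spectrum and every tolerance. The main tool is a measure on an ellipsoid that gives exactly the same mass to all caps visible from a surrounding ellipsoid. This extends the invariant measure of Poncelet's porism to all dimensions, and determines the least number of facets of a polytope between two ellipsoids within a factor $O(n\log n)$. Exact exponential rates follow for limiting and power-law spectra.

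## 1 Introduction

We study the convex quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
&\text{Minimize}&& f(x)=(x-a)^TA(x-a)\\
&\text{subject to}&& x\in\mathcal S=\{x:(x-b)^TB(x-b)\le\tilde b\},
\end{aligned}\tag{1}
$$

where $A,B$ are positive definite $n\times n$ matrices, $\tilde b>0$ and $n\ge2$. Basu, Saha and Chatterjee [1] replace $\mathcal S$ by a polytope $\mathcal T$ bounded by $N$ tangent planes, which gives a quadratic program (QP) in the same variables. They call $\mathcal T$ an optimal bounded cover if it is as close to $\mathcal S$ as possible. They propose mapping an equidistributed set from the sphere to $\partial\mathcal S$, prove convergence as $N\to\infty$, and compute a rate for the circle. The dependence on $n$, which they expect to involve the extreme eigenvalues of $A$ and $B$, is left open. We ask for the answer instance by instance: *given $A$, $B$ and $\epsilon$, how many planes does an optimal cover need to reach accuracy $\epsilon$?*

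There are two main lines of earlier work. The first fixes the dimension. Dudley [2] showed that $O_n((\mathrm{diam}/\epsilon)^{(n-1)/2})$ facets suffice for any convex body. Bonnet [3] improved this for elongated bodies. Arya and Mount [4] replaced the diameter by $\mathrm{vol}^{1/n}$ for bodies of width at least $\epsilon$. These upper bounds can be far from the truth for a given ellipsoid, already when $n=3$. The formulas of Schneider and Gruber [5] are sharp, but only as $\epsilon\to0$ for a fixed body.

The second line lets the dimension grow. For the ball, covering theorems for spherical caps determine $N$ within a factor $O(n\log n)$ [6, 7]. Results on multiplicative error [8, 9] and relative volume error [10] are affine invariant, so they treat all ellipsoids alike. Spectral formulas are known for the different problem of covering an ellipsoid by balls [11]. Much smaller linear descriptions exist if extra variables are allowed [12]. As in [1], we keep the original variables.

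Our approach is to reduce the question to polytopes between two ellipsoids. In the plane these are governed by the Jacobi–Bertrand measure from the proof of Poncelet's porism (see [13]). In higher dimensions, Gibson, Saldanha and Tomei [14] treated simplices, parallelotopes and cross polytopes. We show that the planar measure has an exact analogue in every dimension. This gives, for every pair of nested ellipsoids, the $O(n\log n)$ precision known for concentric balls, and leads to the formula for (1). To our knowledge, neither result was known.

Section 2 gives the reduction, the sampling scheme and the result for two ellipsoids. Section 3 determines the size of an optimal cover. Section 4 contains examples and Section 5 a discussion.

## 2 Approximation by Tangent Planes

Throughout, $c,C$ denote positive absolute constants, $\mathbb B$ is the unit ball, and $\sigma$ is the uniform probability measure on the unit sphere $\mathbb S$. Let $d_A$ denote distance in the norm $(x^TAx)^{1/2}$.

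**Definition 1.** $N(\epsilon)$ is the least number of tangent halfspaces of $\mathcal S$ whose intersection $\mathcal T$ satisfies $\sup_{x\in\mathcal T}d_A(x,\mathcal S)\le\epsilon$.

For $A=I$ this is the distance used in [1]. In general it is exactly the worst error of the QP:

$$
\sup_a\Big(\min_{\mathcal S}\sqrt f-\min_{\mathcal T}\sqrt f\Big)=\sup_{x\in\mathcal T}d_A(x,\mathcal S).
$$

The triangle inequality gives "$\le$", and taking $a\in\mathcal T$ gives "$\ge$". Tangency is no restriction, since any halfspace containing $\mathcal S$ can be moved inward until it touches.

Let $r_1^2\ge\dots\ge r_n^2$ be the eigenvalues of $\tilde bB^{-1}A$, so that the $r_i$ are the semi-axes of $\mathcal S$ in the metric $d_A$. Put

$$\lambda_i=r_i^2/\epsilon^2,\qquad E=\mathrm{diag}(\lambda_i^{-1/2}).$$

After an affine change of variables, $\mathcal S=\mathbb B$ and the condition in Definition 1 reads $\mathcal T\subseteq K:=\mathbb B+E\mathbb B$. We use these coordinates from now on.

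**Definition 2.** For $Q=\mathrm{diag}(q_1,\dots,q_n)$ with positive entries, let

$$F_Q=\Big\{x:\sum_i\frac{q_i}{1+q_i}x_i^2\le1\Big\}.$$

$M(Q)$ is the least number of facets of a polytope between $\mathbb B$ and $F_Q$.

Every pair of strictly nested concentric ellipsoids is affinely equivalent to such a pair. The next lemma is standard in ellipsoidal calculus [15].

**Lemma 1.** *We have $K=\bigcap_{t>0}F_{Q_t}$, where $Q_t$ has entries*

$$q_i(t)=\frac{t\lambda_i}{1+t+t^2\lambda_i}.\tag{2}$$

*Proof.* The squared support function of $F_{Q_t}$ is $(1+t)|u|^2+(1+1/t)|Eu|^2$. Its minimum over $t$ is $(|u|+|Eu|)^2$, which is the squared support function of $K$. ∎

### 2.1 Sampling Scheme

Fix $Q$ with $q_1\ge\dots\ge q_n$. Put $L=(I+Q^{-1})^{1/2}$ and $\ell(u)=|Q^{-1/2}u|$, so that $F_Q=L\mathbb B$. For $y\in\mathbb S$, the cap visible from $Ly\in\partial F_Q$ is

$$
V(y)=\{u\in\mathbb S:\langle u,Ly\rangle\ge1\}=\{u\in\mathbb S:|u-Ly|\le\ell(y)\}.\tag{3}
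$$

The second form follows from $|Ly|^2=1+\ell(y)^2$. We use two facts repeatedly.

* The set $\{x:\langle u_j,x\rangle\le1,\ j\le N\}$, with $u_j\in\mathbb S$, lies in $F_Q$ if and only if every $V(y)$ contains some $u_j$. Both conditions say that its interior misses $\partial F_Q$.
* Since $L$ is symmetric, $u\in V(y)$ if and only if $y\in V(u)$.

#### 2.1.1 A measure with equal caps

Let $\mu_Q$ be the probability measure on $\mathbb S$ proportional to $\ell(u)^{1-n}d\sigma(u)$. Define

$$
w(s)=\prod_{i=1}^n(1+s^2q_i)^{-1/2},\qquad \tau(Q)=\frac{2\int_0^\infty w(s)\,ds}{\int_1^\infty w(s)\,ds}.
$$

**Lemma 2.** *Let $u\sim\mu_Q$, and let $s>0$ have density proportional to $w$. For every $x\in\mathbb R^n$, the variable $\langle x,u\rangle^2$ has the same distribution as*

$$\omega_x(s)=\sum_i\frac{s^2q_i}{1+s^2q_i}x_i^2.$$

*In particular, $\mu_Q(V(y))=1/\tau(Q)$ for every $y\in\mathbb S$.*

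*Proof.* Let $z\sim\mathcal N(0,Q)$. By polar coordinates, $\mu_Q$ is the law of $z/|z|$ after the law of $z$ is reweighted by $1/|z|$. For $\kappa\ge0$, the identity $\int_0^\infty e^{-s^2v/2}ds=\sqrt{\pi/(2v)}$ gives

$$
\begin{aligned}
\sqrt{\pi/2}\;\mathbb E\big(|z|^2+\kappa\langle x,z\rangle^2\big)^{-1/2}
&=\int_0^\infty\det\big(I+s^2Q+\kappa s^2Qxx^T\big)^{-1/2}ds\\
&=\int_0^\infty w(s)\big(1+\kappa\omega_x(s)\big)^{-1/2}ds.
\end{aligned}
$$

The last step is the determinant formula for a rank-one update. Dividing by the case $\kappa=0$, we get

$$\mathbb E(1+\kappa\langle x,u\rangle^2)^{-1/2}=\mathbb E(1+\kappa\omega_x(s))^{-1/2}.$$

Both random variables lie in $[0,|x|^2]$. Expanding in $\kappa$ shows that they have the same moments, and hence the same law.

If $x=Ly$, then $\omega_x$ is strictly increasing and $\omega_x(1)=1$. Thus $\mathbb P(\langle x,u\rangle^2\ge1)=\mathbb P(s\ge1)=2/\tau(Q)$. The last claim follows because $\mu_Q$ is even. ∎

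*Remark.* For $n=2$, $\mu_Q$ is the Jacobi–Bertrand measure and $1/\tau$ is the Poncelet rotation number. For $n=3$, the equality of the cap masses can be read as the classical theorem that an ellipsoidal shell has confocal equipotentials (see [16]). Reducing Gaussian means to single integrals as above is a standard device [17].

#### 2.1.2 The size of $\tau$

Let $D(Q)=\prod_{i=2}^n(1+q_i)^{1/2}$. The largest entry is omitted from this product.

**Lemma 3.** *We have*

$$2D(Q)\le\tau(Q)\le nD(Q)\Big(4+\log\frac{1+q_1}{1+q_2}\Big).$$

*Moreover, $\tau$ does not decrease when an entry is increased or appended, and $\tau(\gamma Q)\le\gamma^{n/2}\tau(Q)$ for $\gamma\ge1$.*

*Proof.* Write $p_i=\sqrt{1+q_i}$, so that $p_1w(1)=1/D(Q)$. Substitute $s=\sqrt{1+p_1^2v^2}$. Then $1+q_is^2\ge(1+q_i)(1+q_iv^2)$ and $ds\le p_1dv$. Hence $\int_1^\infty w\le p_1w(1)\int_0^\infty w$, which is the lower bound.

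For $s\ge1$ we have $w(s)\ge s^{-n}w(1)$, so $\int_1^\infty w\ge w(1)/(n-1)$. Also

$$\int_0^1w\le\int_0^\infty\frac{ds}{\max(1,p_1s)\max(1,p_2s)}=\frac{2+\log(p_1/p_2)}{p_1}.$$

The upper bound follows from $\tau=2+2\int_0^1w\big/\int_1^\infty w$.

Increasing or appending an entry multiplies $w$ by a decreasing function, which cannot increase $\mathbb P(s\ge1)$. Replacing $Q$ by $\gamma Q$ multiplies $w$ by a function with values in $[\gamma^{-n/2},1]$. ∎

### 2.2 Algorithm and Its Cost

Writing the weight $1/|z|$ as a multiple of $\int_0^\infty e^{-s^2|z|^2/2}ds$ gives an exact sampler for $\mu_Q$.

> **Algorithm 1** (A point of tangency with law $\mu_Q$)
>
> 1. Draw $s>0$ with density proportional to $w$.
> 2. Draw independent $z_i\sim\mathcal N\big(0,\,q_i/(1+s^2q_i)\big)$ for $i=1,\dots,n$.
> 3. Return $z/|z|$.

These points give a nearly optimal polytope once a few gaps are repaired. Sampling followed by repair is Rogers' method [6].

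**Theorem 1.** *For every $Q$,*

$$\tau(Q)\le M(Q)\le Cn\log n\;\tau(Q).$$

*For $n=2$, $M(Q)=\lceil\tau(Q)\rceil$.*

*Proof.* Write $\tau=\tau(Q)$. If every $V(y)$ contains one of $u_1,\dots,u_N$, then the caps $V(u_j)$ cover $\mathbb S$. Lemma 2 gives $N\ge\tau$. In the classical case $n=2$, any $\lceil\tau\rceil$ points equally spaced in $\mu_Q$ meet every closed arc of mass $1/\tau$. We prove the general upper bound in three steps.

*Step 1: if $q_n\ge\kappa$ and $0<\kappa\le1$, then $M(Q)\le Cn\log(n/\kappa)\,\tau$.*

Let $Q'=(1-1/n)^{-2}Q$, with associated matrix $L'$ and caps $V'$. Then $\mu_{Q'}=\mu_Q$, and $\tau(Q')\le4\tau$ by Lemma 3. Put $\eta=\kappa^{3/2}/(12n)$. We claim that for $y,y'\in\mathbb S$,

$$|y-y'|\le\eta\,\ell(y')\quad\Longrightarrow\quad V'(y')\subseteq V(y).\tag{4}$$

The mean value theorem for $k\mapsto\sqrt{1+k^2}$ gives

$$0\le L_{ii}-L'_{ii}\le\frac{q_i^{-1/2}}{n\sqrt{1+q_i}}\le\frac{1-\kappa/4}{n}\,q_i^{-1/2}.$$

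If $u\in V'(y')$, then $|u-L'y'|\le(1-1/n)\ell(y')$ by (3). Therefore $|u-Ly'|\le(1-\kappa/(4n))\ell(y')$. The function $y\mapsto|u-Ly|-\ell(y)$ is $3\kappa^{-1/2}$-Lipschitz, and (4) follows.

Choose a maximal set $Y\subset\mathbb S$ such that the caps of Euclidean radius $\eta\ell(y')/3$ about its points $y'$ are disjoint. For every $y\in\mathbb S$, some $y'\in Y$ satisfies $|y-y'|\le\eta(\ell(y)+\ell(y'))/3$. Since $\ell$ is $\kappa^{-1/2}$-Lipschitz and $\eta\kappa^{-1/2}\le1$, this implies $|y-y'|\le\eta\ell(y')$. It therefore suffices to put a point in $V'(y')$ for each $y'\in Y$.

To bound $|Y|$, recall two standard estimates. A cap of Euclidean radius $\rho\le1$ has $\sigma$-measure at least $\frac12(\rho/2)^{n-1}$. A cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^{n-1}\theta$.

On the small cap about $y'$ we have $\ell\le2\ell(y')$. Hence $|Y|\le(12/\eta)^nZ$, where $Z=\int_{\mathbb S}\ell^{1-n}d\sigma$. The minimum of $\ell$ on $\mathbb S$ is attained at $e_1$, and $V(e_1)$ has angular radius $\arctan\ell(e_1)$. By Lemma 2,

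$$Z/\tau=\int_{V(e_1)}\ell^{1-n}d\sigma\le1.$$

Now draw $\lceil4\tau n\log(12/\eta)\rceil$ independent points from $\mu_Q$. Each $V'(y')$ is missed with probability at most $(\eta/12)^n$. For some outcome, at most $\tau$ of these caps are missed. Adding one point in each completes Step 1.

*Step 2: the case $q_2\ge n^{-4}$.*

Let $\kappa=\min(q_2,1)$ and $\hat q_i=\max(q_i,\kappa/n)$. Then $F_{\hat Q}\subseteq F_Q$, so by Step 1 it suffices to show $\tau(\hat Q)\le C\tau$. Put $s_0=\kappa^{-1/2}\ge1$. We have $\hat w\le w$ everywhere, and

$$\hat w(s)\ge(1+s^2\kappa/n)^{-n/2}w(s)\ge e^{-2}w(s)\qquad(s\le2s_0).$$

For $s\ge2s_0$, the first two factors of $w$ give $w(s)\le5(s_0/s)^2w(2s_0)$. Thus $\int_{2s_0}^\infty w\le\frac52\int_{s_0}^{2s_0}w$. It follows that $\int_1^\infty\hat w\ge\frac27e^{-2}\int_1^\infty w$, as required.

*Step 3: the case $q_2<n^{-4}$.*

Let $q'=\sqrt{q_2}$, so that $q'/(1+q')\ge(n-1)q_2$. Take an optimal polygon for the planar parameters $(q_1,q')$, and require $(x_1,x_i)$ to lie in it for each $i\ge2$. The resulting polytope contains $\mathbb B$. Averaging the $n-1$ planar ellipse inequalities shows that it lies in $F_Q$. Hence $M(Q)\le(n-1)\lceil\tau(q_1,q')\rceil$.

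If $q_1\le1$, then $\tau(q_1,q')\le\tau(1,1)=4$. If $q_1>1$, the denominator of $\tau(q_1,q)$ lies between $1/\sqrt2$ and $1$ times

$$q_1^{-1/2}\int_1^\infty\frac{ds}{s\sqrt{1+qs^2}}=q_1^{-1/2}\operatorname{arsinh}(q^{-1/2}).$$

The numerator decreases in $q$, and $\operatorname{arsinh}(v^2)\le2\operatorname{arsinh}v$. Therefore $\tau(q_1,q')\le2\sqrt2\,\tau(q_1,q_2)\le2\sqrt2\,\tau$. ∎

*Remark.* By polarity, Theorem 1 also holds for vertices. It also covers strictly nested ellipsoids with different centres. Their homogeneous quadratic forms in $n+1\ge3$ variables have no common nontrivial real zero, so they are simultaneously diagonalizable. A projective map then makes the ellipsoids concentric.

## 3 The Size of an Optimal Cover

We return to (1). With $\lambda_i=r_i^2/\epsilon^2$, define

$$
D(t)=D(Q_t)=\prod_{i=2}^n\Big(1+\frac{t\lambda_i}{1+t+t^2\lambda_i}\Big)^{1/2},
$$

$$
D^*=\max_{t>0}D(t),\qquad \Psi=1+\int_0^\infty\big(D(t)-1\big)\frac{dt}t.
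$$

Our main result is the following.

**Theorem 2.** *For all $n\ge2$, $A$, $B$, $\tilde b$ and $\epsilon>0$,*

$$\frac{c\,\Psi}{n\log n}\le N(\epsilon)\le Cn^4\log^3n\;\Psi,\tag{5}$$

*and*

$$2D^*\le N(\epsilon)\le Cn^3\log^3n\;D^*\log(eD^*).\tag{6}$$

In particular, the longest semi-axis $r_1$ affects $N(\epsilon)$ by at most a polynomial factor.

*Proof.* Lemmas 1 and 3 and Theorem 1 give $N(\epsilon)\ge M(Q_t)\ge2D(t)$ for every $t$. This is the lower bound in (6).

*Preliminary estimates.* From (2),

$$q_i(t)\le\min(t\lambda_i,1/t),\qquad q_i(t)\ge\tfrac13\min(t\lambda_i,1/t)\ \text{ if }t\le1.\tag{7}$$

Since $1/q_i(t)=t+1/\lambda_i+1/(t\lambda_i)$, the function $q_i$ increases up to $t=\lambda_i^{-1/2}$ and decreases afterwards. The same formula shows that $\log q_i$ is $1$-Lipschitz in $\log t$. Hence $\log D$ is $n/2$-Lipschitz in $\log t$. Integrating over an interval of logarithmic length $2/n$ centred at the maximum gives

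$$D^*\le n\Psi.\tag{8}$$

By (7), $D(t)-1\le n\min(t\lambda_2,1/t)$ whenever the right side is at most $1$. So each of the two *tails* $t\le1/(n\lambda_2)$ and $t\ge n$ contributes at most $1$ to $\Psi$.

Put $t_1=(1+\lambda_2)^{-1/2}$. As $t_1^2\lambda_2\le1$,

$$(D^*)^2\ge1+q_2(t_1)\ge\frac{1+t_1\lambda_2}2\ge\frac1{2t_1}.\tag{9}$$

Consequently

$$\Psi\le3+D^*\log(n^2/t_1^2)\le CD^*\log(nD^*).\tag{10}$$

*Upper bounds.* By Lemma 1, we need a polytope that contains $\mathbb B$ and lies in every $F_{Q_t}$. Put $t_0=t_1^4/(2n^2)$. We use separate planes for three ranges of $t$.

For $t\ge n$, the cube $[-1,1]^n$ lies in $F_{Q_t}$ by (7).

For $t\le t_0$, put $G=\sqrt n/t_1$ and take the $4n-2$ tangent halfspaces

$$\pm x_1\le1,\qquad \pm Gx_1\pm x_i\le\sqrt{1+G^2}\quad(i\ge2).$$

If $x$ satisfies them and $v=1-|x_1|$, then $|x_i|\le Gv+1/(2G)$ for $i\ge2$. Hence $\lambda_2\sum_{i\ge2}x_i^2\le2G^4v^2+\frac12=v^2/t_0+\frac12$, and

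$$x_1^2+t\lambda_2\sum_{i\ge2}x_i^2\le(1-v)^2+v^2+t\le1+t.$$

Since $q_i(t)/(1+q_i(t))\le\min(1,t\lambda_i)/(1+t)$, this gives $x\in F_{Q_t}$.

For the remaining range, let $\Gamma$ consist of the points $t_0e^{j/n}$, $j\in\mathbb Z$, that lie in $[t_0,n]$. Every $t'\in[t_0,n]$ satisfies $Q_{t'}\le e^{1/n}Q_t$ for some $t\in\Gamma$. We apply Theorem 1 and Lemma 3 to each $e^{1/n}Q_t$. Here

$$\frac{1+q_1(t)}{1+q_2(t)}\le\frac{1+1/t}{1+q_2(t)}=1+\frac1{t+t^2\lambda_2}\le2\max(1,t_1^2/t^2).$$

Intersecting all the polytopes, we obtain

$$N(\epsilon)\le6n+Cn^2\log n\sum_{t\in\Gamma}D(t)\big(1+\log^+(t_1/t)\big).$$

By the Lipschitz bound, the terms with $t\ge t_1$ sum to at most

$$Cn\int_{t_1}^{en}D(t)\frac{dt}t\le Cn\big(\Psi+\log(en/t_1)\big).$$

On $(0,t_1]$ all factors of $D$ increase, and $1+q_2(t)\le1+t/t_1^2$. By (9), $D(t)\le D^*\sqrt{2t_1+2t/t_1}$ there. The terms with $t<t_1$ therefore sum to at most

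$$CnD^*\big(1+\sqrt{t_1}\log^2(t_1/t_0)\big)\le CnD^*\log^2n.$$

Using (9) to bound $\log(1/t_1)$, we arrive at

$$N(\epsilon)\le Cn^3\log n\,\big(\Psi+D^*\log^2n\big).$$

With (8) this gives the upper bound in (5), and with (10) the upper bound in (6).

*Lower bound in (5).* Put $R=12n^2$, $H=12R^2$ and $D_m(t)=\prod_{i=2}^m(1+q_i(t))^{1/2}$. The tails contribute at most $2$ to $\Psi$. The interval $[1,n]$ and the $n$ intervals $[1/(n\lambda_i),H/\lambda_i]$ have total logarithmic length at most $Cn\log n$. They contribute at most $Cn\log n\,D^*$.

Any remaining $t$ satisfies $t<1$ and $t\lambda_2>H$. Let $m\ge2$ be the largest index with $t\lambda_m>H$. Then $t\lambda_i<1/n$ for $i>m$, so $D(t)\le\sqrt e\,D_m(t)$. It now suffices to prove, for each $m\ge2$ with $\lambda_m\ge H$, that

$$\int_{H/\lambda_m}^1D_m(t)\frac{dt}t\le CN(\epsilon)\log n.\tag{11}$$

Let $t'=\lambda_2^{-1/2}$ and $t''=\lambda_m^{-1/2}$. All factors of $D_m$ increase below $t'$ and decrease above $t''$. Applying (7) to the factor $i=2$ gives, within the range of integration,

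$$D_m(t)\le D^*\sqrt{6t/t'}\quad(t\le t'),\qquad D_m(t)\le D^*\sqrt{6t''/t}\quad(t\ge t'').$$

These two parts contribute at most $CD^*\le CN(\epsilon)$ to (11). The part between $t'$ and $t''$ is bounded by Lemma 4 below. ∎

It remains to show that widely separated values of $t$ need different planes.

**Lemma 4.** *Let $2\le m\le n$, and let $J$ be the set of $t\le1$ with $t\lambda_m\ge H$ and $\lambda_2^{-1/2}\le t\le\lambda_m^{-1/2}$. Then*

$$\int_JD_m(t)\frac{dt}t\le2\log(3R)\,N(\epsilon).$$

*Proof.* Intersect an optimal polytope with the span of the first $m$ coordinates, and move its facets inward until they are tangent. All matrices and measures below refer to $\mathbb R^m$. We obtain at most $N(\epsilon)$ unit vectors $u_j$ whose tangent halfspaces have intersection inside every $F_{Q_t}$. Fix $t\in J$ and use the notation of Section 2.1 with $Q=Q_t$.

We first locate half the mass of $\mu_Q$. By (7), all $q_i\le1/t$, while $q_1,q_2\ge1/(3t)$. Hence

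$$e^{-ns^2/(2t)}\le w(s)\le\min(1,3t/s^2),\qquad\int_0^\infty w\ge\sqrt{t/n}.$$

Put $s_-=\sqrt{t/(16n)}$ and $s_+=12n^{3/2}\sqrt t$. Then $\mathbb P(s<s_-)\le1/4$ and $\mathbb P(s>s_+)\le1/(4n)$. Apply Lemma 2 to each $x=e_i$ and take a union bound. On a set $W\subseteq\mathbb S$ of $\mu_Q$-mass at least $1/2$,

$$y_i^2\le s_+^2q_i\ \text{ for all }i,\qquad y_m^2\ge s_-^2q_m/2.$$

By (7), $q_i/\lambda_i\le t$ and $q_m/\lambda_m\ge t/3$. Thus $t^2/(96n)\le|Ey|^2\le144n^4t^2$ on $W$, and in particular

$$t/R\le|Ey|\le Rt\qquad(y\in W).$$

Next, suppose that $u\in V(y)$ with $y\in W$. We have $\ell(y)^2=t+(1+1/t)|Ey|^2$. By (3),

$$|Eu-ELy|^2\le\frac{\ell(y)^2}{\lambda_m}\le\frac{t^2+2|Ey|^2}{t\lambda_m}\le\frac{3R^2}H|Ey|^2=\frac{|Ey|^2}4.$$

All $q_i\ge1/3$, so the entries of the diagonal matrix $L$ lie in $[1,2]$. It follows that

$$t/(3R)\le|Eu|\le3Rt.\tag{12}$$

The caps $V(u_j)$ cover $W$. By Lemmas 2 and 3, each has mass at most $1/(2D_m(t))$. At least $D_m(t)$ of them meet $W$, and the corresponding $u_j$ satisfy (12). A fixed $u_j$ satisfies (12) on an interval of $t$ of logarithmic length $2\log(3R)$. Integrating over $J$ proves the lemma. ∎

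## 4 Examples and Comparisons

By (6), $\log N(\epsilon)\sim\log D^*$ whenever $\log D^*/\log n\to\infty$. The exponential rate is then found by a one-dimensional maximization.

**Limiting spectra.** Fix $\epsilon$ and let $n\to\infty$. Suppose that the eigenvalues $r_i^2$ stay bounded and that their empirical distribution converges weakly to $\varrho$. Then

$$
\frac1n\log N(\epsilon)\longrightarrow\frac12\max_{t>0}\int\log\Big(1+\frac{tv}{(1+t)\epsilon^2+t^2v}\Big)d\varrho(v).
$$

Indeed, the integrands vanish at $v=0$ and are $\epsilon^{-2}$-Lipschitz in $v$, so the empirical averages converge uniformly in $t$. The limit is positive unless $\varrho$ is concentrated at $0$. For such matrices, no placement of the $O(n)$ planes used in the experiments of [1] achieves accuracy $\epsilon$ for every $a$, once $n$ is large.

**Power-law spectra.** Let $r_i=i^{-\alpha}$ with $\alpha>1/2$, and put $\beta=1/(2\alpha)$. Let $\epsilon\to0$ with $n\epsilon^{1/\alpha}\to\infty$ and $\epsilon^{1/\alpha}\log n\to0$. Then

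$$
\epsilon^{1/\alpha}\log N(\epsilon)\longrightarrow\frac{\pi}{2\sin\pi\beta}\,\max_{t>0}\Big(t^\beta-\frac{t^{2\beta}}{(1+t)^\beta}\Big).
$$

To prove this, write

$$\log(1+q_i(t))=\log(1+t\lambda_i)-\log\Big(1+\frac{t^2\lambda_i}{1+t}\Big),\qquad\lambda_i=(i\epsilon^{1/\alpha})^{-2\alpha}.$$

The terms decrease in $i$. So $\epsilon^{1/\alpha}\log D(t)$ is a Riemann sum that is at most the corresponding integral, and converges to it for each $t$. The maxima therefore converge. The integral is evaluated by $\int_0^\infty\log(1+kv^{-2\alpha})\,dv=\pi k^\beta/\sin\pi\beta$.

For $r_i=1/i$, the maximum is at $t=1/\varphi$, where $\varphi$ is the golden ratio. Thus

$$\log N(\epsilon)\sim\frac{\pi}{2\varphi^{5/2}\epsilon}\approx\frac{0.4717}{\epsilon}.$$

**Uniform sampling.** Suppose that each point of tangency is uniformly distributed on $\mathbb S$, with arbitrary dependence between the points. This includes a random rotation of any fixed point set. The point $(1+\epsilon/r_1)e_1$ lies on $\partial K$, so some $u_j$ must have first coordinate at least $1/(1+\epsilon/r_1)$. Accuracy $\epsilon$ is therefore reached with probability at most $N(2\epsilon/r_1)^{(n-1)/2}$.

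Take $r_i=1/i$ and $\epsilon=n^{-1/2}$. Such a scheme needs at least $n^{(1/4-o(1))n}$ planes to succeed with probability $1/2$, while an optimal cover has $e^{\Theta(\sqrt n)}$.

**Fixed dimension.** For fixed $n$, (5) determines $N(\epsilon)$ up to constants, uniformly over all ellipsoids. Take semi-axes $(1,1,\delta)$ with $\delta\le1/2$ and $\epsilon\le\delta^2$. By (7), $D(t)$ has order $\delta/\epsilon$ on $[\epsilon,\epsilon/\delta]$, and the other values of $t$ contribute $O(\delta/\epsilon)$ to $\Psi$. Hence

$$N(\epsilon)\asymp\frac\delta\epsilon\log\frac1\delta.$$

The volume-sensitive bound of [4] gives $O(\delta^{1/3}/\epsilon)$ for this ellipsoid.

## 5 Discussion and Future Work

We have determined the number of tangent planes needed to linearize (1), up to a factor polynomial in $n$. Nearly optimal points of tangency depend on both $A$ and $B$, and are in general far from equidistributed.

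The powers of $n$ in Theorem 2 have not been optimized, and it would be interesting to reach the $O(n\log n)$ precision of Theorem 1. Our construction is random and includes a repair step, so an explicit low-discrepancy version of Algorithm 1 remains to be found. We have measured the error in the optimal value, in the worst case over $a$. The corresponding counts for the error in the minimizer, and for several quadratic constraints, remain open.
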